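\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\Var{{\rm Var}}
\def\d{\,{\rm d}}
\def\F{{\cal F}}
\newenvironment{proof}{\par\noindent{\bf Proof}\ }{\par\medskip}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}

\begin{document}

\title{Minimax estimation of the entropy using a ranked set sample of arbitrary set size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately the entropy of a positive density of smoothness $s>0$ can be estimated from an $r$-stage ranked set sample with set size $k$, $m\geq4$ cycles and $n=mk$ measurements. An estimator is proposed whose bias and mean square error are bounded uniformly in $m$ and $k$, in every dimension and for every consistent ranking. For a univariate density, ranked by a variable with normal copula correlation $\rho$, the minimax mean square error is shown to be of order
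\[
\frac{\sigma^{2\min(s,1)}}{n}+\min\Big\{n^{-\frac{8s}{4s+1}},\Big(\frac{\sigma^2}{n}\Big)^{\frac{8s}{4s+5}}\Big\},
\qquad \sigma^2=\max\{1-\rho^2,\;k^{-2+2^{1-r}}\}.
\]
The proposed estimator attains this order, which can be far below $n^{-1}$. For perfect ranking, $s>5/4$ and $k\to\infty$, the optimal constant is found and attained for every $r$. In higher dimensions, ranking on one coordinate is shown to leave the minimax rate unchanged.
\end{abstract}

\section{Introduction}

When units are costly to measure but cheap to compare, ranked set sampling (RSS), due to McIntyre (1952), is a natural replacement for simple random sampling (SRS). Its multistage version (MRSS) was developed by Al-Saleh and Al-Kadiri (2000) and Al-Saleh and Al-Omari (2002). With set size $k$ and $r$ stages, it can be described recursively.
\begin{enumerate}
\item A set of stage $0$ consists of $k$ independent units of the population.
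\item To form a set of stage $j$, take $k$ independent sets of stage $j-1$, and keep from the $i$th of them the unit judged to be $i$th smallest.
\item Measure the units of $m$ independent sets of stage $r$, called cycles.
\end{enumerate}
This yields $n=mk$ independent observations $X_{[i]j}$, $i\leq k$, $j\leq m$. Ordinary RSS is the case $r=1$, double RSS (DRSS) is $r=2$, and SRS is $k=1$.

Takahasi and Wakimoto (1968) showed that RSS can reduce the variance of the sample mean by a factor of up to $(k+1)/2$. In regular parametric models with perfect ranking, the Fisher information per measurement grows linearly in $k$ (see Chen et al., 2004). Huang (1997) and D\"umbgen and Zamanzade (2020) studied the efficiency of estimators of the distribution function for fixed $k$. For the related design of stratified simulation, Ben Abdellah et al.\ (2018) proved that kernel density estimators can converge faster than under SRS.

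Estimation of the entropy under SRS is well understood. For $p$-variate densities of smoothness $s$ that are bounded away from zero, the best mean square error (MSE) has order $n^{-1}+n^{-8s/(4s+p)}$. This theory goes back to Bickel and Ritov (1988), Birg\'e and Massart (1995), Laurent (1996) and Kerkyacharian and Picard (1996). Berrett et al.\ (2019) and Han et al.\ (2020) treat densities that may approach zero. In all these settings the minimax MSE is at least of order $n^{-1}$.

For RSS, entropy estimators were used in tests of fit by Mahdizadeh and Arghami (2013) and Zamanzade and Mahdizadeh (2017). The closest work to ours is Amini and Mahdizadeh (2015), who carried the kernel estimator of Joe (1989) over to RSS and MRSS. Their Theorem 1 expands its bias and MSE for twice differentiable densities, and they deduce an MSE of order $n^{-1}$ for $p\leq2$. The dependence of the remainder on $k$ and on the bandwidth is not given there. We know of no earlier minimax rate for the entropy under these designs.

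We replace their estimator by a bias-corrected one and strengthen their theorem in three ways. First, the expansion holds for all $p$ and $s$, with a remainder that is uniform in $m$ and $k$. Second, we find the minimax rate jointly in $m$, $k$ and the quality of the ranking, for each $r$. Third, we find the optimal constant as $k\to\infty$. For example, take a twice continuously differentiable positive density on an interval, perfect ranking and a fixed $m\geq4$. The optimal MSE then has order $n^{-2}$ for RSS, $n^{-5/2}$ for DRSS, and $n^{-3+2^{1-r}}$ for $r$ stages.

Several tools are borrowed. Taylor expansion about a pilot estimator and lower bounds by random signs come from the SRS papers above. The use of several resolutions in a cubic term follows Kerkyacharian and Picard (1996) and Tchetgen et al.\ (2008). The new ingredients are local bounds for the effect of ranking on the second order term, and bounds on the information in a multistage rank.

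Section 2 presents the estimator, its bias and MSE, the minimax rate and the relative efficiency. Section 3 gives applications to the mutual information and to the choice of design. Proofs are collected in the Appendix.

\section{The proposed estimator}

Let $f$ be a density on $\mathbb R^p$ with distribution $F$, and let $S$ be a known compact set. The target is
\[H(f)=-\int_S f\log f\d x .\]
The observations $X_{[i]j}$ are independent, $X_{[i]j}$ has distribution $F_{[i]}$, and $m\geq4$. Fix $s>0$ and $L>1$, and put $s_*=\min(s,1)$. We use the following conditions.
\begin{description}
\item (C1) The ranking is consistent: $k^{-1}\sum_{i=1}^kF_{[i]}=F$.
\item (C2) Every ball of radius $t\leq1$ centred in $S$ meets $S$ in a set of volume at least $c_St^p$, where $c_S>0$. Also $f\in\F(s,L)$. This means that $1/L\leq f\leq L$ on $S$, and that for each $x\in S$ there is a polynomial $T_x$ of degree less than $s$ with $|f(y)-T_x(y)|\leq L|y-x|^s$ for $y\in S$.
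\end{description}
The third condition measures how close two units of the same rank are. Let $R$ be uniform on $\{1,\ldots,k\}$. Given $R$, let $X,X'$ be independent with distribution $F_{[R]}$. This pair is exchangeable, and its marginals are $F$. Put $d(x,y)=\min(1,|x-y|)$ if $x,y\in S$, $d(x,y)=0$ if $x,y\notin S$, and $d(x,y)=1$ otherwise.
\begin{description}
\item (C3) $\E(d(X,X')^8\mid X)\leq(B\sigma)^8$ almost surely, where $n^{-1/p}\leq\sigma\leq1$.
\end{description}
Condition (C3) always holds with $B=\sigma=1$, so it excludes no design. We write $\lesssim$ for an inequality up to a constant factor and $\asymp$ for two such inequalities. In Section 2.1 the constants depend only on $p,s,L,S,B$.

We use the local polynomial kernel. Let $Q(z)$ be the vector of monomials of degree less than $s$, and let $\Psi(z)=Q(z)(1-|z|^2)_+^3$. For $0<t\leq1$ and $x,y\in S$, put
\begin{align*}
M_t(x)&=t^{-p}\int_S\Psi\Big(\frac{z-x}t\Big)Q\Big(\frac{z-x}t\Big)^{\top}\d z,\\
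K_t(x,y)&=t^{-p}Q(0)^\top M_t(x)^{-1}\Psi\Big(\frac{y-x}t\Big),
\end{align*}
and set $K_t=0$ off $S\times S$. Let $P_j$ be the empirical distribution of the $j$th cycle. By (C1), $\hat f_{t,j}(x)=\int K_t(x,y)\d P_j(y)$ is unbiased for $f_t(x)=\int K_t(x,y)\d F(y)$. The bandwidths are
\begin{align}
\gamma&=\min\big\{n^{-2/(4s+p)},\ (\sigma^2/n)^{2/(4s+p+4)}\big\},\label{gam}\\
\gamma_0&=\min\big\{n^{-1/(2s+p)},\ (\sigma^2/n)^{1/(2s+p+2)}\big\},\quad
\gamma_1=n^{-1/p},\quad \gamma_2=\sqrt{\gamma\gamma_1}.\nonumber
\end{align}

Choose $\lfloor m/4\rfloor$ cyclically consecutive cycles, and let $\tilde f$ be the average of $\hat f_{\gamma_0,j}$ over them. With $[\,\cdot\,]$ denoting truncation to $[1/L,L]$, the pilot estimator is
\[g(x)=\Big[\int_S K_{\gamma_0}(x,y)[\tilde f(y)]\d y\Big].\]
Given $g$, we approximate $H(f)$ by
\begin{equation}\label{theta}
\Theta=\int_S\Big\{\frac g2-f\log g-\frac{(2f-f_\gamma)f_\gamma}{2g}\Big\}\d x
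+I(s<p/4)\int_S\frac{D}{6g^2}\d x,
\end{equation}
where
\begin{align*}
D={}&3fg^2-g^3+3(f_{\gamma_1}-g)(2f-f_\gamma)f_\gamma\\
&-3f_{\gamma_1}(2f-f_{\gamma_2})f_{\gamma_2}+(3f-2f_{\gamma_2})f_{\gamma_2}^2 .
\end{align*}
After multiplying out, each term of $\Theta$ has at most three unknown factors, and at most one of them is the unsmoothed $f$. Replace each factor $f_t$ by $\hat f_{t,j}$ and $f\d x$ by ${\rm d}P_j$, using a different non-pilot cycle $j$ for each factor. Averaging over all such choices of cycles gives $\hat\Theta$, with $\E(\hat\Theta\mid g)=\Theta$. The proposed estimator $\hat H_n$ is the average of $\hat\Theta$ over the $m$ choices of the pilot cycles.

\subsection{Characteristics of the estimator}

For a function $a$ of $\nu$ arguments, let $\Delta_l a$ be the difference of its values at $X_l$ and $X_l'$ in the $l$th argument. Here $(X_l,X_l')$ are copies of $(X,X')$, independent of each other and of the data. The following lemma takes the place of Lemma 1 of Amini and Mahdizadeh (2015).

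\begin{lemma}\label{l1}
Assume (C1). Let $a$ be bounded, $1\leq\nu\leq3$, and let $T$ be the average of $\int a\d(P_{j_1}-F)\cdots{\rm d}(P_{j_\nu}-F)$ over all tuples of distinct indices from a set of $m'\geq\nu$ cycles. Then
\[\E T^2\lesssim(m'k)^{-\nu}\,\E(\Delta_1\cdots\Delta_\nu a)^2\lesssim(m'k)^{-\nu}\int a^2\d F^{\otimes\nu}.\]
\end{lemma}
\begin{proof}
Given in the Appendix.
\end{proof}

Put $\ell=-(1+\log f)I_S$ and $\alpha(f)=k^{-1}\sum_{i=1}^k\Var\,\ell(X_{[i]1})$.

\begin{theorem}\label{t1}
Under (C1)--(C3), for all $m\geq4$ and $k\geq1$,
\begin{equation}\label{lin}
\E\Big(\hat H_n-H(f)-\frac1n\sum_{i,j}\{\ell(X_{[i]j})-\E\ell(X_{[i]j})\}\Big)^2\lesssim\gamma^{4s}.
\end{equation}
Moreover $\alpha(f)\lesssim\sigma^{2s_*}$, and
\begin{description}
\item (i) the bias satisfies $|\E\hat H_n-H(f)|\lesssim\gamma^{2s}$;
\item (ii) the MSE satisfies
\[\Big|\E(\hat H_n-H(f))^2-\frac{\alpha(f)}n\Big|\lesssim\gamma^{4s}+\gamma^{2s}\sqrt{\alpha(f)/n}.\]
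\end{description}
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

\begin{remark}\rm
With $\sigma=1$, nothing is assumed about the ranking beyond (C1). The MSE is then $\alpha(f)/n+o(1/n)$, uniformly in $k$, whenever $s>p/4$. For $s=2$ this covers $p\leq7$. The constant $\alpha(f)$ is the constant $\alpha_2$ of Amini and Mahdizadeh (2015) with their function ${\cal A}$ replaced by $1+\log f$.
\end{remark}

\subsection{The optimal rate and the choice of bandwidth}

From now on $S=[0,1]^p$, and $\F_0=\F_0(s,L)$ consists of the densities in $\F(s,L)$ with $F(S)=1$. Constants may also depend on $r$, but never on $m$, $k$, $\rho$ or $f$.

Let $F^{(1)}$ be the distribution function of the first coordinate $X^{(1)}$, and let $U=F^{(1)}(X^{(1)})$. At every stage the units are ranked by
\begin{equation}\label{ranker}
V=\Phi\big(\rho\,\Phi^{-1}(U)+\tau\varepsilon\big),\qquad \tau=\sqrt{1-\rho^2},\quad 0\leq\rho\leq1.
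\end{equation}
Here $\Phi$ is the standard normal distribution function, with density $\phi$, and each unit has its own independent standard normal $\varepsilon$. The values of $V$ are not recorded. This is the error model of Dell and Clutter (1972) on the scale of normal scores, and $\rho=1$ is perfect ranking.

The observation $X_{[i]j}$ has density $kq_i(F^{(1)}(x_1))f(x)$, where the functions $q_i$ do not depend on $f$ and sum to one. They are constructed in the Appendix. Put
\begin{equation}\label{sig}
\sigma_j=k^{-1+2^{-j}},\qquad\sigma=\max(\tau,\sigma_r),\qquad
c_j(u)=\pi^{-1}\{\pi u(1-u)\}^{2^{1-j}}.
\end{equation}
The next lemma says that a rank locates a unit to within $\sigma$, and no more precisely. In it $U,U'$ and $U_{[i]}$ correspond to $X,X'$ and $X_{[i]1}$.

\begin{lemma}\label{l2}
Let $b\geq2$ and let $J\subset(0,1)$ be compact. With constants depending only on $b,r,J$, the following hold.
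\begin{description}
\item (i) $\E(|U-U'|^b\mid U)\lesssim\sigma^b$.
\item (ii) $\sum_iq_i(u)\,|q_i^{(\nu)}(u)/q_i(u)|^b\lesssim\sigma^{-\nu b}$ for $u\in J$ and $\nu=1,2$.
\item (iii) Let $\rho=1$, $0<u<1$ and $k\to\infty$. For $i=\lceil ku\rceil$, the variable $(U_{[i]}-i/k)/\sigma_r$ converges in law to $N(0,c_r(u))$. Also
\[\limsup_{k\to\infty}\ \sigma_r^2\sum_{l}\frac{q_l'(u)^2}{q_l(u)}\leq\frac1{c_r(u)}.\]
\end{description}
\end{lemma}
\begin{proof}
Given in the Appendix.
\end{proof}

Let ${\cal R}=\inf_T\sup_{f\in\F_0}\E(T-H(f))^2$. The infimum is over all estimators, which may use the ranks and the value of $\rho$.

\begin{theorem}\label{t2}
Let $s>0$ and $r\geq1$. The following hold uniformly in $m\geq4$, $k\geq1$ and $\rho\in[0,1]$.
\begin{description}
\item (i) If $p=1$, then, with $\sigma$ as in \eqref{sig},
\begin{equation}\label{rate}
{\cal R}\asymp\frac{\sigma^{2s_*}}n+\min\Big\{n^{-\frac{8s}{4s+1}},\ \Big(\frac{\sigma^2}n\Big)^{\frac{8s}{4s+5}}\Big\},
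\end{equation}
and $\hat H_n$ attains this order.
\item (ii) If $p\geq2$, then ${\cal R}\asymp n^{-1}+n^{-8s/(4s+p)}$, and $\hat H_n$ computed with $\sigma=1$ attains this order.
\item (iii) If $p=1$ and $m\geq6$, the order \eqref{rate} is attained by an estimator that does not use $\rho$.
\end{description}
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

The estimator in (iii) chooses its bandwidths from the data. Let $\bar D$ be the average of $(X_{[i],2j-1}-X_{[i],2j})^2$ over $i\leq k$ and $j\leq\lfloor m/6\rfloor$, and put $\hat\sigma^2=\max(\sigma_r^2,\bar D)$. Compute $\hat H_n$ from the remaining cycles with $\hat\sigma$ in place of $\sigma$, and truncate it to $[-\log L,0]$.

\subsection{The relative efficiency}

For $p=1$ and $s>1$, define
\[{\cal V}_r(f)=\int_0^1c_r(F(x))\,\frac{f'(x)^2}{f(x)^3}\d x .\]

\begin{theorem}\label{t3}
Let $p=1$, $\rho=1$ and $s>5/4$. Let $k\to\infty$, with $m=m_k\geq4$ arbitrary.
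\begin{description}
\item (i) Uniformly in $f\in\F_0$,
\[nk^{2-2^{1-r}}\,\E(\hat H_n-H(f))^2\longrightarrow{\cal V}_r(f).\]
\item (ii) If $f\in\F_0(s,L')$ for some $L'<L$, then for every $\delta>0$,
\[\liminf_{k\to\infty}\ \inf_T\ \sup_{f^*\in\F_0,\ \|f^*-f\|_\infty\leq\delta}
nk^{2-2^{1-r}}\,\E_{f^*}(T-H(f^*))^2\geq{\cal V}_r(f).\]
\end{description}
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

Thus $\hat H_n$ is locally asymptotically minimax for every number of stages. An efficient estimator under SRS has MSE asymptotic to $\Var(\log f(X))/n$ (Laurent, 1996). For non-uniform $f$, the efficiency of $\hat H_n$ relative to it is therefore
\[{\rm RE}\sim k^{2-2^{1-r}}\,\frac{\Var(\log f(X))}{{\cal V}_r(f)} .\]
This has order $k$ for RSS and $k^{3/2}$ for DRSS. The number $5/4$ cannot be lowered: if $s<5/4$ and $m$ is bounded, \eqref{rate} gives $nk^{2-2^{1-r}}{\cal R}\to\infty$.

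\begin{remark}\rm
As usual in RSS, $n$ counts measured units only; $nk^r$ units are ranked. The estimators use $s$ and $L$. We make no claim that the constant $\alpha(f)$ is optimal when $k$ is fixed.
\end{remark}

\section{Applications}

\subsection{Application to the mutual information}

Split the coordinates as $X=(Y,Z)$, with $f\in\F_0$, and assume only (C1). The marginal samples satisfy (C1). Integrating the polynomials $T_x$ shows that the marginal densities $f_Y,f_Z$ satisfy (C2). Let $\hat I_n$ be the sum of the two marginal entropy estimators minus the joint one, all computed with $\sigma=1$, and put $\lambda=\log\{f/(f_Yf_Z)\}$. Three applications of \eqref{lin} give
\[\E\Big(\hat I_n-\frac1n\sum_{i,j}\lambda(X_{[i]j})\Big)^2\lesssim n^{-8s/(4s+p)}.\]
For $s>p/4$, the MSE of $\hat I_n$ as an estimator of the mutual information is therefore $(nk)^{-1}\sum_i\Var\,\lambda(X_{[i]1})+o(1/n)$.

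\subsection{Application to the choice of design}

Let $p=1$. By \eqref{rate}, increasing $k$ at fixed $n$ cannot improve the order of the risk once $k^{2-2^{1-r}}$ exceeds $1/(1-\rho^2)$. For $s\leq1/4$, no choice of $k$ improves on the SRS rate, whatever $r$ and $\rho$ are. For ordinary RSS with perfect ranking and bounded $m$,
\[
{\cal R}\asymp\begin{cases}n^{-8s/(4s+1)},&0<s\leq3/4,\\ n^{-16s/(4s+5)},&3/4\leq s\leq5/4,\\ n^{-2},&s\geq5/4,\end{cases}
\]
which is of smaller order than the SRS risk for every $s>1/4$.

\section*{Appendix}

We use the inequality of Rosenthal (1970): for independent centred $\xi_t$ and $b\geq2$,
\[\E\Big|\sum\xi_t\Big|^b\leq C_b\Big\{\Big(\sum\E\xi_t^2\Big)^{b/2}+\sum\E|\xi_t|^b\Big\}.\]

\noindent{\bf Proof of Lemma \ref{l1}}
For one cycle and $\nu=1$,
\[\E\Big(\int a\d(P_1-F)\Big)^2=\frac1{k^2}\sum_i\Var\,a(X_{[i]1})=\frac1{2k}\E(\Delta_1a)^2.\]
Apply this to one cycle at a time, conditionally on the others. Each summand of $T$ then has second moment $(2k)^{-\nu}\E(\Delta_1\cdots\Delta_\nu a)^2$. Two summands are uncorrelated unless they use the same set of cycles. This gives the first bound. The second holds because $\Delta_1\cdots\Delta_\nu a$ is a signed sum of $2^\nu$ values of $a$, each at a point with law $F^{\otimes\nu}$. \hfill$\Box$

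\bigskip\noindent{\bf Proof of Theorem \ref{t1}}

{\it Step 1: the bandwidths.} Put $w(t)=\min(1,\sigma/t)$. The definitions of $\gamma$ and $\gamma_0$ are equivalent to
\begin{equation}\label{bw}
n\gamma^{2s+p/2}=w(\gamma)^2,\qquad n\gamma_0^{2s+p}=w(\gamma_0)^2 .
\end{equation}
Comparing exponents gives $\gamma_0^2\leq\gamma\leq\gamma_0$, and $\gamma_0^3\leq\gamma^2$ if $s\geq p/4$. Also $n\gamma_0^p\geq1$. This follows from $n\sigma^p\geq1$ if $\gamma_0\geq\sigma$, and from \eqref{bw} otherwise. If $s<p/4$, then $n^{-2/(4s+p)}\leq\gamma_1\leq\sigma$, so that
\begin{equation}\label{low}
\gamma=n^{-2/(4s+p)},\qquad\gamma_1^2\leq\gamma\leq\gamma_2\leq\gamma_1,\qquad n^{-1}\leq n^{-2}\gamma^{-p}=\gamma^{4s}.
\end{equation}
We also need the implication
\begin{equation}\label{abs}
s<1\ \mbox{and}\ \sigma<\gamma\quad\Longrightarrow\quad\sigma^{2s}/n\leq\gamma^{4s}.
\end{equation}
To see it, write $w=\sigma/\gamma$. By \eqref{bw}, $\sigma^{2s}/n=\gamma^{4s}\gamma^{p/2}w^{2s-2}$. The inequality $n\sigma^p\geq1$ gives $w^{p+2}\geq\gamma^{2s-p/2}\geq\gamma^{2s}$. Hence $w^{2-2s}\geq\gamma^{4s(1-s)/(p+2)}\geq\gamma^{1/3}\geq\gamma^{p/2}$, as required.

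\medskip
{\it Step 2: the kernel.} For a unit vector $v$, we have $v^\top M_t(x)v\geq(3/4)^3\int_A(v^\top Q)^2$, where $A$ is a subset of the unit ball of volume at least $2^{-p}c_S$. A nonzero polynomial vanishes only on a null set. By compactness, there is $\eta>0$ such that, for all unit $v$, the part of the unit ball where $|v^\top Q|\leq\eta$ has volume at most $2^{-p-1}c_S$. So $M_t(x)^{-1}$ exists and is uniformly bounded on $S$. It is Lipschitz with constant $O(1/t)$, because $M_t$ is.

Put $d_t=\min(1,d/t)$. Since $\Psi$ is $C^2$ and supported in the unit ball, $K_t(x,y)$ vanishes for $|x-y|>t$, and
\begin{equation}\label{K}
\begin{gathered}
|K_t|\lesssim t^{-p},\qquad|\Delta_lK_t|\lesssim t^{-p}d_t(X_l,X_l')\quad(l=1,2),\\
|\Delta_1\Delta_2K_t|\lesssim t^{-p}d_t(X_1,X_1')\,d_t(X_2,X_2').
\end{gathered}
\end{equation}
These bounds hold at all values of the arguments, including those outside $S$, by the definition of $d$.

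The kernel reproduces polynomials of degree less than $s$. Hence, for $x,x'\in S$,
\[(f-f_t)(x')=(f-T_x)(x')-\int_SK_t(x',y)(f-T_x)(y)\d y.\]
Use this with $x'=x$, and then with $|x'-x|\leq t$. For $b_t=(f-f_t)I_S$ we obtain
\begin{equation}\label{bias}
|b_t|\lesssim t^s,\qquad|b_t(x)-b_t(x')|\lesssim t^sd_t(x,x')^{s_*}.
\end{equation}
When $d_t=1$, the second bound follows from the first. Taking $t=1$ in \eqref{K} and \eqref{bias} shows that the increments of $fI_S$, and so those of $\ell$, are $O(d^{s_*})$. Thus $\alpha(f)=\frac12\E(\Delta_1\ell)^2\lesssim\sigma^{2s_*}$. Finally, (C3) gives
\begin{equation}\label{dt}
\E(d_t(X,X')^b\mid X)\lesssim w(t)^b,\qquad0<b\leq8.
\end{equation}

\medskip
{\it Step 3: the pilot.} The difference $K_t(x,X)-K_t(x,X')$ vanishes unless $X$ or $X'$ lies in $S$ within distance $t$ of $x$. By exchangeability, \eqref{K} and \eqref{dt}, its $b$th absolute moment is $O(t^{p-pb}w(t)^b)$ for $b=2,8$. By Jensen's inequality, this bounds the average over $i$ of the $b$th central moments of $K_t(x,X_{[i]1})$. Rosenthal's inequality and Step 1 now give
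\[\E|\tilde f(x)-f_{\gamma_0}(x)|^8\lesssim w(\gamma_0)^8\{(n\gamma_0^p)^{-4}+(n\gamma_0^p)^{-7}\}\lesssim\gamma_0^{8s}.\]
Put $e=(f-g)I_S$. Truncation does not increase the distance from $f$, so $|e(x)|\leq|b_{\gamma_0}(x)|+\int_S|K_{\gamma_0}(x,y)||\tilde f(y)-f(y)|\d y$. By Minkowski's inequality and \eqref{K},
\begin{equation}\label{pilot}
\sup_x\E e(x)^8\lesssim\gamma_0^{8s},\qquad|g(x)-g(x')|\lesssim d_{\gamma_0}(x,x')\quad(x,x'\in S).
\end{equation}
The second bound holds for every sample, since $[\tilde f]$ is bounded.

\medskip
{\it Step 4: the conditional bias.} On $S$, Taylor's formula gives
\[-f\log f=g-f(1+\log g)-\frac{e^2}{2g}+\frac{e^3}{6g^2}+O(e^4).\]
The first integrand in \eqref{theta} equals $g-f(1+\log g)-(e^2-b_\gamma^2)/(2g)$. If $s\geq p/4$, it follows that $\E(\Theta-H(f))^2\lesssim\gamma^{4s}+\gamma_0^{6s}$. If $s<p/4$, we use the identity
\[e^3-D=3(f_{\gamma_1}-g)b_\gamma^2+b_{\gamma_2}^2(3b_{\gamma_1}-2b_{\gamma_2}).\]
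Its right side is $O(\gamma^{2s}+(\gamma_2^2\gamma_1)^s)=O(\gamma^{2s})$ by \eqref{low}. Thus $\E(\Theta-H(f))^2\lesssim\gamma^{4s}+\gamma_0^{8s}$. In both cases, Step 1 gives
\begin{equation}\label{cb}
\E(\Theta-H(f))^2\lesssim\gamma^{4s}.
\end{equation}

\medskip
{\it Step 5: the first integral in \eqref{theta}.} Condition on the pilot, and write $P_j=F+(P_j-F)$ for the $m'\geq3m/4$ other cycles. The estimation error for this integral is the sum of two statistics of the form in Lemma \ref{l1}. Their kernels, on $S$ and $S\times S$, are
\begin{align*}
a_1(y)&=-\log g(y)-\frac{f_\gamma(y)}{g(y)}-\int_SK_\gamma(x,y)\frac{b_\gamma(x)}{g(x)}\d x,\\
a_2(y,z)&=-\frac{K_\gamma(y,z)}{g(y)}+\int_S\frac{K_\gamma(x,y)K_\gamma(x,z)}{2g(x)}\d x,
\end{align*}
and they vanish elsewhere.

By \eqref{K} and \eqref{pilot}, $|\Delta_1\Delta_2a_2|\lesssim\gamma^{-p}d_\gamma(X_1,X_1')d_\gamma(X_2,X_2')$. This difference vanishes unless one of $X_1,X_1'$ and one of $X_2,X_2'$ lie in $S$ within distance $2\gamma$ of each other. By exchangeability it suffices to consider $X_1,X_2$, for which this event has probability $O(\gamma^p)$. Conditioning on $X_1,X_2$ and using \eqref{dt} gives $\E(\Delta_1\Delta_2a_2)^2\lesssim\gamma^{-p}w(\gamma)^4$. So the statistic with kernel $a_2$ has second moment of order at most $n^{-2}\gamma^{-p}w(\gamma)^4=\gamma^{4s}$.

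Next, on $S$,
\[a_1-\ell=\Big(\log\frac fg-\frac fg+1\Big)+\frac{b_\gamma}g-\int_SK_\gamma(x,\cdot)\frac{b_\gamma(x)}{g(x)}\d x.\]
The derivative of $\log z-z+1$ is $O(|z-1|)$ on $[L^{-2},L^2]$. By \eqref{K}, \eqref{bias} and \eqref{pilot}, the increment of $a_1-\ell$ between any two points $x,x'$ is at most a constant times
\[(|e(x)|+|e(x')|)(d_{\gamma_0}+d^{s_*})+\gamma^sd_\gamma^{s_*}.\]
Apply Lemma \ref{l1} and average over the pilot. The statistic with kernel $a_1-\ell$ has second moment at most a constant times
\begin{equation}\label{three}
\frac{\gamma_0^{2s}w(\gamma_0)^2}n+\frac{\gamma_0^{2s}\sigma^{2s_*}}n+\frac{\gamma^{2s}w(\gamma)^{2s_*}}n.
\end{equation}
The first term is $n^{-2}\gamma_0^{-p}w(\gamma_0)^4$, which is at most $\gamma^{4s}$ because $\gamma\leq\gamma_0$. For the other two there are three cases.
\begin{itemize}
\item If $s\geq1$, the second is at most the first, and the third equals $\gamma^{4s+p/2}$.
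\item If $s<1$ and $\gamma\leq\sigma$, both are at most $\gamma_0^{2s}/n\leq n^{-2}\gamma^{-p}=\gamma^{4s}$.
\item If $s<1$ and $\gamma>\sigma$, both are at most $\sigma^{2s}/n$, and \eqref{abs} applies.
\end{itemize}
Thus \eqref{three} is $O(\gamma^{4s})$.

\medskip
{\it Step 6: the second integral, for $s<p/4$.} Assign bandwidth $0$ to an unsmoothed factor $f$. Consider a term of $D$ with three unknown factors, having bandwidths $t_1\geq t_2\geq t_3$. Inspection of $D$ shows that $t_2\geq\gamma$ and $t_1t_2\geq\gamma\gamma_1$. The corresponding term of $\Theta$ is $\int a\d F^{\otimes3}$, where $a$ is supported on $S^3$ and
\[|a(y_1,y_2,y_3)|\lesssim(t_1t_2)^{-p}I(|y_1-y_3|\leq2t_1,\ |y_2-y_3|\leq2t_2).\]
Hence $\int a^2\d F^{\otimes3}\lesssim(t_1t_2)^{-p}\leq n\gamma^{-p}$. Integrating out one argument against $F$ leaves a kernel bounded by a constant times $t^{-p}I(|y-z|\leq4t)$, with $t=t_1$ or $t_2$. Its squared $L^2$ norm is $O(\gamma^{-p})$. Integrating out two arguments leaves a bounded function.

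Expand $P_j=F+(P_j-F)$ again. By Lemma \ref{l1} and \eqref{low}, the estimator of this term has conditional variance at most of order
\[n^{-1}+n^{-2}\gamma^{-p}+n^{-3}\cdot n\gamma^{-p}\lesssim\gamma^{4s}.\]
Terms with fewer unknown factors have kernels of the two reduced types, and obey the same bound.

\medskip
Steps 4--6 show that $\hat\Theta-H(f)$ differs by $O(\gamma^{2s})$ in $L^2$ from the average of $\int\ell\d(P_j-F)$ over the non-pilot cycles. Averaging over the $m$ pilots gives all cycles equal weight. This proves \eqref{lin}. The sum in \eqref{lin}, divided by $n$, has mean zero and variance $\alpha(f)/n$. Parts (i) and (ii) follow by the Cauchy--Schwarz inequality. \hfill$\Box$

\bigskip\noindent{\bf Proof of Lemma \ref{l2}}

{\it Step 1: a recursion.} In the population, $V$ is uniform. Let $W_{j,i}$ be the distribution function of $V$ for the $i$th unit in a set of stage $j$. Thus $W_{0,i}(u)=u$. For $j\geq1$ and $0<u<1$, let $N_j=N_j(u)=\sum_{t=1}^kB_t$, where the $B_t$ are independent Bernoulli variables with means $W_{j-1,t}(u)$. Then
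\[W_{j,i}(u)=\P(N_j\geq i),\qquad\sum_iW_{j,i}(u)=\E N_j=ku.\]
The polynomials $q_{j,i}=W_{j,i}'/k$ sum to one, and differentiation gives
\begin{equation}\label{rec}
q_{j,i}(u)=\sum_lq_{j-1,l}(u)\,\P(N_j-B_l=i-1)>0 .
\end{equation}
Selection depends only on the values of $V$. So the law of $(X,V)$ for the $i$th measured unit has density $kq_{r,i}(V)$ relative to the population law. This gives the density stated in Section 2.2, with
\[q_i(u)=\E\,q_{r,i}\big(\Phi(\rho\Phi^{-1}(u)+\tau\varepsilon)\big).\]

Let $v_j=\Var N_j$ and $\kappa_j=k\sigma_j=k^{2^{-j}}$. We have $v_1=ku(1-u)$. With $N_j'$ an independent copy of $N_j$,
\begin{equation}\label{var}
v_{j+1}=\sum_i\P(N_j'<i\leq N_j)=\tfrac12\E|N_j-N_j'|\leq\sqrt{v_j}.
\end{equation}
Hence $v_j\leq\kappa_j^2$. Since $e^x\leq1+x+x^2$ for $|x|\leq1$, it follows that $\E\exp\{\pm(N_j-ku)/\kappa_j\}\leq\exp(1)$. Markov's inequality bounds $W_{j,i}(u)$ for $i>ku$, and $1-W_{j,i}(u)$ for $i\leq ku$, by $\exp(1-|i-ku|/\kappa_j)$. Writing $V_{[i]}$ for the ranker of the $i$th measured unit, we conclude that
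\begin{equation}\label{tail}
\sum_i\min(W_{j,i},1-W_{j,i})^{1/2}\lesssim\kappa_j,\qquad
\P(|V_{[i]}-i/k|>x\sigma_r)\leq2\exp(1-x).
\end{equation}

\medskip
{\it Step 2: part (i).} Let $V,V'$ be the rankers of $X,X'$. We use
\[|U-U'|\leq|U-V|+|V-R/k|+|R/k-V'|+|V'-U'|.\]
Uniformly in $z$, we have $|\Phi(\rho z)-\Phi(z)|\lesssim\tau$. This is trivial for $\rho<1/2$, and otherwise the difference is at most $(1-\rho)|z|\phi(z/2)$. So $|U-V|\lesssim\tau(1+|\varepsilon|)$, with $\varepsilon$ independent of $U$. The normal copula is symmetric, so the same bound applies to $|V'-U'|$ given $(U,V,R,V')$.

Given $U$ and $V=u$, the rank $R$ has probabilities $q_{r,i}(u)$. By \eqref{rec} it can be coupled to lie within $1$ of $N_r(u)$. Hence the second term has conditional $L^b$ norm $O(\sigma_r)$. So has the third, by \eqref{tail}. This proves (i).

\medskip
{\it Step 3: part (ii) for perfect ranking.} For a family of densities $p_u$, call $\partial_u^\nu p_u/p_u$ its $\nu$th ratio. The $\nu$th ratio of the law of a statistic is the conditional expectation of that of the underlying variables. Its $L^b$ norm is therefore no larger.

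Put $\omega=1/\{u(1-u)\}$. Let $Z_j$ and $Y_j$ be the first and second ratios for the Bernoulli vector defining $N_j$. We show by induction on $j$ that, for every $b\geq2$ and all $0<u<1$,
\begin{equation}\label{score}
\|Z_j\|_b\lesssim\omega/\sigma_j,\qquad\|Y_j\|_b\lesssim(\omega/\sigma_j)^2 .
\end{equation}
Write $W_t=W_{j-1,t}(u)$ and
\[\xi_t=\frac{W_t'(B_t-W_t)}{W_t(1-W_t)},\qquad\zeta_t=\frac{W_t''(B_t-W_t)}{W_t(1-W_t)}.\]
Then $Z_j=\sum\xi_t$ and $Y_j=\sum\zeta_t+Z_j^2-\sum\xi_t^2$. For $j=1$ we have $|\xi_t|\leq\omega$ and $\zeta_t=0$, so \eqref{score} follows from Rosenthal's inequality.

For $j\geq2$, put $\mu_t=\min(W_t,1-W_t)$. We have
\[W_t'=\E\{Z_{j-1}I(N_{j-1}\geq t)\}=-\E\{Z_{j-1}I(N_{j-1}<t)\}.\]
H\"older's inequality gives $|W_t'|\leq\|Z_{j-1}\|_{2b}\,\mu_t^{1-1/(2b)}$. The same holds for $W_t''$ with $Y_{j-1}$. Also $\E|\xi_t|^b\leq2|W_t'|^b\mu_t^{1-b}$, and likewise for $\zeta_t$. The powers of $\mu_t$ combine to $\mu_t^{1/2}$. By \eqref{tail} and the induction hypothesis, for every $b\geq2$,
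\[\sum_t\E|\xi_t|^b\lesssim(\omega/\sigma_{j-1})^b\kappa_{j-1},\qquad
\sum_t\E|\zeta_t|^b\lesssim(\omega/\sigma_{j-1})^{2b}\kappa_{j-1}.\]
Apply Rosenthal's inequality to $\xi_t$, to $\zeta_t$ and to $\xi_t^2-\E\xi_t^2$. Since $\kappa_{j-1}\geq1$ and $\kappa_{j-1}^{1/2}/\sigma_{j-1}=1/\sigma_j$, this proves \eqref{score}. The same proof applies when one coordinate of the vector is deleted.

By \eqref{rec}, $(q_{j,i}(u))_i$ is the law of $1+\sum_{t\neq\Lambda}B_t$, where $\Lambda$ is independent with law $(q_{j-1,l}(u))_l$. Apply the product rule to the joint probabilities of $(\Lambda,(B_t)_{t\neq\Lambda})$. Induction on $j$, starting from $q_{0,l}=1/k$, gives
\begin{equation}\label{qscore}
\sum_iq_{j,i}\,|q_{j,i}^{(\nu)}/q_{j,i}|^b\lesssim(\omega/\sigma_j)^{\nu b},\qquad\nu=1,2,\quad0<u<1.
\end{equation}

\medskip
{\it Step 4: part (ii) in general.} Let $u\in J$ and $z=\rho\Phi^{-1}(u)+\tau\varepsilon$. Suppose first that $\tau\geq\sigma_r$. Given $z$, the law of the rank does not depend on $u$. The $\nu$th ratio of the normal density of $z$ has $L^b$ norm $O(\tau^{-\nu})$, and (ii) follows.

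If $\tau<\sigma_r$, use instead the joint density $\phi(\varepsilon)q_{r,i}(V)$ of $\varepsilon$ and the rank, where $V=\Phi(z)$. Its two ratios are
\[\frac{q_{r,i}'}{q_{r,i}}(V)\,\partial_uV\qquad\mbox{and}\qquad
\frac{q_{r,i}''}{q_{r,i}}(V)\,(\partial_uV)^2+\frac{q_{r,i}'}{q_{r,i}}(V)\,\partial_u^2V.\]
Here $|\partial_uV|\lesssim\phi(z)$, $|\partial_u^2V|\lesssim(1+|z|)\phi(z)$ and $\phi(z)/\{V(1-V)\}\lesssim1+|z|$. Apply \eqref{qscore} given $\varepsilon$. All moments of $z$ are bounded, so the $L^b$ norms are $O(\sigma_r^{-1})$ and $O(\sigma_r^{-2})$. This proves (ii).

\medskip
{\it Step 5: part (iii).} A sum of independent Bernoulli variables whose variance tends to infinity is asymptotically normal. So \eqref{var} and uniform integrability give $v_{j+1}\sim\sqrt{v_j/\pi}$ whenever $v_j\to\infty$. Since $c_{j+1}=\sqrt{c_j/\pi}$, induction shows that $v_j(u_k)/\kappa_j^2\to c_j(u)$ whenever $u_k\to u\in(0,1)$. Taking $u_k=i/k+x\sigma_r$, we obtain
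\[\P(U_{[i]}\leq u_k)=\P(N_r(u_k)-ku_k\geq-x\kappa_r)\longrightarrow\Phi\big(x/\sqrt{c_r(u)}\big).\]

For the second assertion, put $v=v_r(u)$ and $z_i=(i-ku)/\sqrt v$. Let $N$ be $N_r$ with at most two summands deleted. Uniformly in $i$ and in the deleted summands,
\begin{equation}\label{llt}
\P(N=i)=\frac{\phi(z_i)+o(1)}{\sqrt v},\qquad
\P(N=i-1)-\P(N=i)=\frac{z_i\phi(z_i)+o(1)}v.
\end{equation}
Indeed, write both quantities by Fourier inversion over $|\theta|\leq\pi$, and substitute $\theta=x/\sqrt v$. The characteristic function of $(N-ku)/\sqrt v$ tends to $\exp(-x^2/2)$. That of $N$ has modulus at most $\exp\{-2(v-1)\theta^2/\pi^2\}$, so dominated convergence gives \eqref{llt}.

By \eqref{rec} and \eqref{llt}, $q_i=(\phi(z_i)+o(1))/\sqrt v$. Differentiating \eqref{rec}, with $N^{lt}=N_r-B_l-B_t$, gives
\begin{align*}
q_i'={}&\sum_lq_{r-1,l}'\,\P(N_r-B_l=i-1)\\
&+k\sum_{l\neq t}q_{r-1,l}\,q_{r-1,t}\{\P(N^{lt}=i-2)-\P(N^{lt}=i-1)\}.
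\end{align*}
By \eqref{qscore}, the first sum is $O(\sigma_{r-1}^{-1}v^{-1/2})=o(k/v)$. Hence, for fixed $M$,
\[|q_i'/q_i|\leq kv^{-1/2}(|z_i|+o(1))\quad\mbox{uniformly over }|z_i|\leq M.\]
The coupling in Step 2 gives $\sum_iq_iz_i^2\to1$. So these indices contribute at most $1/c_r(u)+o(1)$ to $\sigma_r^2\sum q_i'^2/q_i$. By the Cauchy--Schwarz and Chebyshev inequalities and (ii) with $b=4$, the other indices contribute $O(1/M)$. Let $M\to\infty$. \hfill$\Box$

\bigskip\noindent{\bf Proof of Theorem \ref{t2}}

{\it Step 1: upper bounds.} For $p=1$, we have $|X-X'|\leq L|U-U'|$ and $\sigma\geq1/k\geq1/n$. So Lemma \ref{l2}(i) gives (C3). For $p\geq2$, take $\sigma=1$, both here and in the rest of this proof. Theorem \ref{t1} bounds the MSE by a constant times $\sigma^{2s_*}/n+\gamma^{4s}$, which is the stated rate in both cases. It remains to bound ${\cal R}$ below by each of these terms.

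\medskip
{\it Step 2: perturbations.} We use Le Cam's testing bound in the following form. Suppose that finitely many densities in $\F_0$ have entropy differing by at least $\eta$ from that of $f^0\in\F_0$. Suppose also that a mixture of their sample laws is within $1/2$ in total variation of the sample law under $f^0$. Then ${\cal R}\geq\eta^2/16$. For product laws, the squared total variation distance is at most the sum of the squared Hellinger distances $\int(\sqrt p-\sqrt{\tilde p})^2$ of the factors. We denote this sum by $h^2$.

Fix a nonzero $\psi\in C_c^\infty(0,1)$. Given $0<t\leq1$, partition $[1/4,3/4]^p$ into cubes of side $1/(2\lceil1/t\rceil)$. Let $\psi_l$ be the function $\prod_{j=1}^p\psi'(x_j)$ transported to the $l$th cube by translation and dilation. For a small constant $c_0$ and $|a_l|\leq c_0t^s$, the density
\[f^a=1+\sum_la_l\psi_l\]
lies in $\F_0$ and satisfies $|f^a-1|\leq1/2$. Let $\theta$ be a vector of signs, and put $\psi_\theta=\sum\theta_l\psi_l$. For scalar $0\leq a\leq c_0t^s$,
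\begin{equation}\label{gap}
-\frac{\rm d}{{\rm d}a}H(f^{a\theta})=\int\psi_\theta\log(1+a\psi_\theta)\geq\frac{2a}3\int\psi_\theta^2\gtrsim a .
\end{equation}

Suppose that two coefficient vectors differ by at most $\delta$ on cubes of total volume $A$, and agree elsewhere. We claim that their samples satisfy
\begin{equation}\label{hell}
h^2\lesssim nA\delta^2/w(t)^2 .
\end{equation}
For $p\geq2$, the first marginal is uniform. The observations then have densities $kq_i(x_1)f^a(x)$, and \eqref{hell} follows from $\sum q_i=1$.

For $p=1$, the distribution function $F^a$ maps each cell onto itself. On the $l$th cell it depends only on $a_l$, and off the cells it is the identity. Put $y(u)=(q_i(u)^{1/2})_i$ and $z(u)=(q_i(u)^{1/4})_i$. Lemma \ref{l2}(ii) gives the following bounds on $[1/4,3/4]$, in the $\ell^2$ and $\ell^4$ norms:
\begin{equation}\label{yz}
\|y'\|_2\lesssim\sigma^{-1},\qquad\|y''\|_2\lesssim\sigma^{-2},\qquad\|z'\|_4\lesssim\sigma^{-1}.
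\end{equation}
Since $\|y\|_2=1$ and $|F^a-F^{\tilde a}|\lesssim t\delta$,
\[h^2=n\int\big\|y(F^a)\sqrt{f^a}-y(F^{\tilde a})\sqrt{f^{\tilde a}}\big\|_2^2\d x\lesssim nA\delta^2(1+t^2/\sigma^2).\]
This proves \eqref{hell}.

\medskip
{\it Step 3: ${\cal R}\gtrsim\gamma^{4s}$.} Take $t=\gamma$, $a=c\gamma^s$ with $c$ small, and independent uniform signs $\theta_l$. By \eqref{gap}, the entropy of each $f^{a\theta}$ is below that of the uniform density by at least a constant times $a^2$.

Under $f^{a\theta}$, the density of $X_{[i]j}$ has the form $\bar p_i+\sum_l\theta_lo_{il}$. Here $\bar p_i$ is its average over the signs, and $o_{il}$ is supported on the $l$th cube and has integral zero. Put $\beta_{il}=\int o_{il}^2/\bar p_i$ and $\beta_l=m\sum_i\beta_{il}$. We have
\[o_{il}^2/\bar p_i\leq\big(\sqrt{\bar p_i+o_{il}}-\sqrt{\bar p_i-o_{il}}\big)^2.\]
Hence \eqref{hell} and \eqref{bw} give $\beta_l\lesssim n\gamma^pa^2/w(\gamma)^2=c^2\gamma^{p/2}$, and so $\sum\beta_l^2\lesssim c^4$. Let $\chi^2$ be the divergence of the mixture from the product law $\prod_{i,j}\bar p_i$. With $\theta'$ an independent copy of $\theta$,
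\[1+\chi^2=\E\prod_i\Big(1+\sum_l\theta_l\theta_l'\beta_{il}\Big)^m\leq\prod_l\cosh\beta_l\leq\exp\{O(c^4)\}.\]
The factors in the first product are nonnegative, being integrals of nonnegative functions.

For $p\geq2$, this product law is the sample law under the uniform density. For $p=1$ it is not, and the two must be compared. Let $G(x)=a\int_0^x\sum_l\psi_l$ and $\lambda=(1+G')/2\in[1/4,3/4]$. Write $y_\pm=y(x\pm G(x))$, and similarly $z_\pm$. Coordinatewise,
\[\bar p/k=\lambda y_+^2+(1-\lambda)y_-^2=\bar y^2+\lambda(1-\lambda)(y_+-y_-)^2,\]
where $\bar y=\lambda y_++(1-\lambda)y_-\geq(y_++y_-)/4$. It follows that
\[0\leq\sqrt{\bar p/k}-\bar y\leq\frac{(y_+-y_-)^2}{8\bar y}\leq(z_+-z_-)^2 .\]
Also $2(\bar y-y)=(y_++y_--2y)+G'(y_+-y_-)$. We have $|G|\lesssim a\gamma$ and $|G'|\lesssim a$. By \eqref{yz} and \eqref{bw}, the two product laws satisfy
\begin{align*}
h^2&=n\int\big\|\sqrt{\bar p/k}-y\big\|_2^2\d x\lesssim n\int\Big(\frac{G^4}{\sigma^4}+\frac{G^2G'^2}{\sigma^2}\Big)\d x\\
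&\lesssim\frac{na^4\gamma^2}{\sigma^2w(\gamma)^2}=\frac{c^4\min(1,\gamma/\sigma)^2}{n\gamma}\leq\frac{c^4}{n\sigma}\leq c^4.
\end{align*}
So, for small $c$ and every $p$, the mixture is within $1/2$ of the sample law under the uniform density. Hence ${\cal R}\gtrsim\gamma^{4s}$.

\medskip
{\it Step 4: ${\cal R}\gtrsim\sigma^{2s_*}/n$.} Compare $a_l\equiv c_0t^s/2$ with $a_l\equiv c_0t^s/2+\delta$, where $\delta=cw(t)/\sqrt n$ and $c$ is small. Both densities lie in $\F_0$ provided $w(t)\leq t^s\sqrt n$. In that case \eqref{gap} and \eqref{hell} give ${\cal R}\gtrsim t^{2s}w(t)^2/n$.

If $p\geq2$ or $s\geq1$, take $t=1$. If $p=1$, $s<1$ and $\sigma\geq\gamma$, take $t=\sigma$, which is allowed because $n\sigma^{2s}\geq n\gamma^{2s}\geq1$. In the remaining case, \eqref{abs} and Step 3 give the bound. This proves (i) and (ii).

\medskip
{\it Step 5: part (iii).} By Lemma \ref{l2}(i), $\E\bar D\lesssim\sigma^2$. Given $V$, the rank is independent of $U$, so
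\[\E\bar D\geq2L^{-2}\E\Var(U\mid R)\geq2L^{-2}\E\Var(U\mid V)\gtrsim\tau^2 .\]
For the last inequality, write $U=\Phi(\rho\Phi^{-1}(V)+\tau\varepsilon')$, with $\varepsilon'$ standard normal and independent of $V$. When $|\Phi^{-1}(V)|\leq1$ and $|\varepsilon'|\leq1$, its derivative in $\varepsilon'$ is at least $\tau\phi(2)$.

Thus $\max(\sigma_r^2,\E\bar D)\asymp\sigma^2$. Rosenthal's inequality and Lemma \ref{l2}(i) give $\E(\bar D-\E\bar D)^6\lesssim\sigma^{12}n^{-3}$. Hence $\hat\sigma\asymp\sigma$ outside an event of probability $O(n^{-3})$. Outside that event, Theorem \ref{t1} applies conditionally to the remaining cycles, whose number is at least $2m/3\geq4$. It gives the order \eqref{rate}. Truncation does not increase the error, since $H(f)\in[-\log L,0]$. On the exceptional event the loss is bounded, and $n^{-3}\leq\sigma^{2s_*}/n$. \hfill$\Box$

\bigskip\noindent{\bf Proof of Theorem \ref{t3}}

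(i) Here $\sigma^{-2}=k^{2-2^{1-r}}$. As $s>5/4$, we have $\gamma^{4s}\leq(\sigma^2/n)^{8s/(4s+5)}=o(\sigma^2/n)$. By Theorem \ref{t1}(ii), it suffices to prove that $\alpha(f)/\sigma^2\to{\cal V}_r(f)$ uniformly.

The members of $\F_0$ have uniformly bounded and uniformly H\"older derivatives. So $\F_0$ is relatively compact in $C^1[0,1]$, and ${\cal V}_r$ is continuous on its closure. It is therefore enough to treat a sequence $f^k\to f$ in $C^1$. Put $\varphi_k=\log f^k\circ(F^k)^{-1}$ and $\varphi=\log f\circ F^{-1}$. Then $\varphi_k'\to\varphi'$ uniformly, and
\[\frac{\alpha(f^k)}{\sigma^2}=\int_0^1\sigma^{-2}\,\Var\,\varphi_k(U_{[\lceil ku\rceil]})\d u.\]
By the exponential tails in \eqref{tail}, the integrand is bounded. By those tails and Lemma \ref{l2}(iii), it tends to $\varphi'(u)^2c_r(u)$. Since $\varphi'\circ F=f'/f^2$, the integral tends to ${\cal V}_r(f)$.

\medskip
(ii) Take a nonzero $G\in C_c^\infty(0,1)$, and put $F^t=F+tG$ and $f^t=f+tG'$. For small $\eta$ and $|t|\leq\eta$, the density $f^t$ lies in $\F_0$ and within $\delta$ of $f$. Integration by parts gives
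\[\dot H(t):=\frac{\rm d}{{\rm d}t}H(f^t)=\int G\,\frac{(f^t)'}{f^t}\d x .\]
The densities $kq_i(F^t)f^t$ are smooth in $t$, positive on the support of $G$, and constant in $t$ off it. Since $\sum q_i'=0$, the Fisher information of the sample is
\[{\cal J}_k(t)=n\int\Big\{\frac{G'^2}{f^t}+G^2f^t\sum_i\frac{q_i'(F^t)^2}{q_i(F^t)}\Big\}\d x.\]
Let $\lambda(t)=\eta^{-1}\cos^2(\pi t/2\eta)$ on $[-\eta,\eta]$. The van Trees inequality (Gill and Levit, 1995) states that every estimator $T$ satisfies
\[\int\E_{f^t}(T-H(f^t))^2\lambda(t)\d t\geq\frac{(\int\dot H\lambda\d t)^2}{\int{\cal J}_k\lambda\d t+\int\lambda'^2/\lambda\d t}.\]
On the support of $G$, the values of $F^t$ stay in a compact subset of $(0,1)$. By Lemma \ref{l2}(ii), (iii) and Fatou's lemma,
\[\limsup_{k\to\infty}\frac{\sigma^2}n\int{\cal J}_k\lambda\d t\leq\iint\frac{G^2f^t}{c_r(F^t)}\d x\,\lambda(t)\d t.\]
Let $k\to\infty$ and then $\eta\to0$. The limit inferior in the theorem is at least
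\[\Big(\int G\,\frac{f'}f\d x\Big)^2\Big/\int\frac{G^2f}{c_r(F)}\d x .\]
The space $C_c^\infty(0,1)$ is dense in $L^2(f\d x/c_r(F))$. Letting $G$ tend to $c_r(F)f'/f^2$ in this space gives the lower bound ${\cal V}_r(f)$; if that function is zero, there is nothing to prove. \hfill$\Box$

\section*{References}
\begin{enumerate}
\item Al-Saleh, M.F. and Al-Kadiri, M. (2000). Double ranked set sampling. {\em Statistics \& Probability Letters}, {\bf 48}, 205--212.
\item Al-Saleh, M.F. and Al-Omari, A.I. (2002). Multistage ranked set sampling. {\em Journal of Statistical Planning and Inference}, {\bf 102}, 273--286.
\item Amini, M. and Mahdizadeh, M. (2015). Nonparametric estimation of the entropy using a ranked set sample. arXiv:1501.06117.
\item Ben Abdellah, A., L'Ecuyer, P., Owen, A.B. and Puchhammer, F. (2018). Density estimation by randomized quasi-Monte Carlo. arXiv:1807.06133.
\item Berrett, T.B., Samworth, R.J. and Yuan, M. (2019). Efficient multivariate entropy estimation via $k$-nearest neighbour distances. {\em Annals of Statistics}, {\bf 47}, 288--318.
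\item Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. {\em Sankhy\=a A}, {\bf 50}, 381--393.
\item Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. {\em Annals of Statistics}, {\bf 23}, 11--29.
\item Chen, Z., Bai, Z. and Sinha, B.K. (2004). {\em Ranked Set Sampling: Theory and Applications}. Springer, New York.
\item Dell, T.R. and Clutter, J.L. (1972). Ranked set sampling theory with order statistics background. {\em Biometrics}, {\bf 28}, 545--555.
\item D\"umbgen, L. and Zamanzade, E. (2020). Inference on a distribution function from ranked set samples. {\em Annals of the Institute of Statistical Mathematics}, {\bf 72}, 157--185.
\item Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\em Bernoulli}, {\bf 1}, 59--79.
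\item Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. {\em Annals of Statistics}, {\bf 48}, 3228--3250.
\item Huang, J. (1997). Asymptotic properties of the NPMLE of a distribution function based on ranked set samples. {\em Annals of Statistics}, {\bf 25}, 1036--1049.
\item Joe, H. (1989). Estimation of entropy and other functionals of a multivariate density. {\em Annals of the Institute of Statistical Mathematics}, {\bf 41}, 683--697.
\item Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. {\em Annals of Statistics}, {\bf 24}, 485--507.
\item Laurent, B. (1996). Efficient estimation of integral functionals of a density. {\em Annals of Statistics}, {\bf 24}, 659--681.
\item Mahdizadeh, M. and Arghami, N.R. (2013). Improved entropy based test of uniformity using ranked set samples. {\em SORT}, {\bf 37}, 3--18.
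\item McIntyre, G.A. (1952). A method for unbiased selective sampling, using ranked sets. {\em Australian Journal of Agricultural Research}, {\bf 3}, 385--390.
\item Rosenthal, H.P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. {\em Israel Journal of Mathematics}, {\bf 8}, 273--303.
\item Takahasi, K. and Wakimoto, K. (1968). On unbiased estimates of the population mean based on the sample stratified by means of ordering. {\em Annals of the Institute of Statistical Mathematics}, {\bf 20}, 1--31.
\item Tchetgen, E., Li, L., Robins, J. and van der Vaart, A. (2008). Minimax estimation of the integral of a power of a density. {\em Statistics \& Probability Letters}, {\bf 78}, 3307--3311.
\item Zamanzade, E. and Mahdizadeh, M. (2017). Entropy estimation from ranked set samples with application to test of fit. {\em Revista Colombiana de Estad\'istica}, {\bf 40}, 223--241.
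\end{enumerate}
\end{document}
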